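\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ridge}{\textnormal{\textsc{ridge}}}
\newcommand{\tX}{\widetilde{\bv X}}

\begin{document}

\title{Principal Component Projection Below the Inverse Gap:\\ Tight Bounds from the Local Eigenvalue Density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many ridge regressions are needed to project a vector onto the top principal components of a matrix, as a function of the spectrum near the cutoff. For relative gap $\gamma$, Frostig, Musco, Musco and Sidford used $\tilde O(\gamma^{-2})$ calls to a black-box solver, and Allen-Zhu and Li reduced this to $\tilde O(\gamma^{-1})$. We show that if a window of relative width $\Delta$ beside the cutoff holds at most $k\ge1$ eigenvalues, the dimension-free complexity for error $\epsilon$ is
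\[
\Theta\bigg(\min\bigg\{\frac L\gamma,\ \sqrt{\frac{L(k+L)}{\gamma\Delta}}\bigg\}\bigg),\qquad L=\ln(1/\epsilon).
\]
The total number of top components does not enter. Our algorithm is not told $k$ or $\Delta$ and tolerates inverse polynomial error in the solver. The lower bound covers all randomized algorithms, even those that vary the regularization parameter.

We obtain the upper bound by showing that the projection error can be held to half of the minimal residual of one indefinite linear system, and then constructing residual polynomials that treat the cutoff as an edge of the spectrum. The same rate holds for principal component regression and for gap-free projection.
\end{abstract}

\section{Introduction}
Many uses of principal component analysis (PCA) need only the projection of a vector onto the top components. Frostig, Musco, Musco and Sidford \cite{FMMS} showed that this projection can be computed with $O(\gamma^{-2}\log(1/\epsilon))$ calls to a ridge regression solver, where $\gamma$ is the relative gap at the cutoff. Allen-Zhu and Li \cite{AL} improved the count to $O(\gamma^{-1}\log(1/(\gamma\epsilon)))$. Both bounds avoid paying for each component, but their dependence on the gap is worse than the $\gamma^{-1/2}$ of Krylov methods for PCA. This leads us to ask:

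\begin{quote}
\emph{When can projection scale with $\gamma^{-1/2}$ and still avoid paying for every top component?}
\end{quote}

We answer this question up to constant factors. What matters is the density of eigenvalues on the sparser side of the cutoff.

\subsection{Motivation: a cutoff at the edge of the noise}
A natural place for the cutoff is just above a dense bulk of noise eigenvalues. The gap may then be tiny even though the eigenvalues above it are, on average, well separated. The following definition records both features.

\begin{definition}[Gap and window count]
Let $\bv A\in\R^{n\times d}$, $\bv M=\bv A^\T\bv A$, $\lambda>0$ and $0<\gamma\le\Delta\le1$. Let $\bv P$ be the orthogonal projection onto the eigenvectors of $\bv M$ with eigenvalue at least $\lambda$. We say that $\bv A$ has \emph{gap $\gamma$} if $\bv M$ has no eigenvalue in $((1-\gamma)\lambda,(1+\gamma)\lambda)$. We write $k_\Delta$ for the number of eigenvalues, with multiplicity, in $[(1+\gamma)\lambda,(1+\Delta)\lambda)$.
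\end{definition}

Throughout, $0<\epsilon\le1/3$, $L=\ln(1/\epsilon)$, and
\[
Q(k,\Delta)=\sqrt{\frac{L(k+L)}{\gamma\Delta}}.
\]

\subsection{A first estimate: approximation near an edge}
The reductions of \cite{FMMS,AL} apply a polynomial that approximates a step function on all of $[-1,-\gamma]\cup[\gamma,1]$. This needs degree of order $L/\gamma$ \cite{EY}. Polynomials have finer resolution near the end of an interval, however, and on $[-1,-\gamma]\cup[\gamma,\delta]$ degree $O(L\sqrt\delta/\gamma)$ is enough. We will see that each eigenvalue in $(\delta,1]$ can be handled separately at an extra degree of $O(1/\sqrt\delta)$. With $k$ such eigenvalues, the choice $\delta=\gamma(k+L)/L$ gives total degree $O(Q(k,1))$.

Three difficulties remain. There may be arbitrarily many eigenvalues beyond the window. The polynomial depends on eigenvalues that we do not know. It can also be enormous between them, so evaluating it as a fixed polynomial would amplify the solver's errors. We address the first difficulty with a quadratic change of variable, and the other two with a Lanczos iteration.

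\subsection{Main result: the number of ridge regressions}

\begin{theorem}[Projection from the local density]\label{thm:main}
There is a universal $c>0$ with the following property. Let $\bv A$ have gap $\gamma$, and let the ridge solver have accuracy $\eta\le c\,\epsilon\gamma^{3/2}/\sqrt L$ in the sense of \eqref{eq:solver}. For every $\bv y$, Algorithm~\ref{alg} with tolerance $\tau=\epsilon$ returns $\bv x$ with $\norm{\bv x-\bv P\bv y}\le\epsilon\norm{\bv y}$, and its number of calls to the solver is
\[
O\Big(\min_{\gamma\le\Delta\le1}Q(k_\Delta,\Delta)\Big).
\]
\end{theorem}

Taking $\Delta=\gamma$ gives $O(L/\gamma)$, so the bound is never worse than that of \cite{AL}. In general it is $O(L/\sqrt{\gamma\bar\gamma})$, where $\bar\gamma=\Delta/(k_\Delta+1)$ is the average eigenvalue spacing in the window. The gap is thus replaced by its geometric mean with the average spacing. For example, if $\gamma^{-1/2}$ eigenvalues lie in $[\lambda,2\lambda)$, the bounds for \cite{AL} and for block Krylov PCA are both at least $\gamma^{-1}$, while ours is $O(\gamma^{-3/4}L)$. The same proof allows the window to lie below $\lambda$ instead.

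There is no polynomial gain when every window is crowded. The next theorem shows that this is unavoidable, and that the dependence on all four parameters is optimal.

\begin{theorem}[Matching lower bound]\label{thm:lower}
There is a universal $c>0$ with the following property. Let $\epsilon,\gamma\le c$, $\gamma\le\Delta\le1$ and $k\ge1$, and put $Q_*=\min\{L/\gamma,Q(k,\Delta)\}$. In sufficiently large dimension there is a distribution on inputs $(\bv A,\bv y)$, with gap $\gamma$, $k_\Delta\le k$ and $\norm{\bv M}\le4\lambda$, on which every randomized algorithm making at most $cQ_*$ queries has error greater than $\epsilon\norm{\bv y}$ with probability at least $0.9$. A query is an exact product with $\bv M$ or with $(\bv M+\mu\bv I)^{-1}$, for an adaptively chosen $\mu>0$.

If the product of such a matrix $\bv B$ with $\bv v$ may instead have adversarial error $\eta\norm{\bv B}\norm{\bv v}$, where $0<\eta\le1$, then dimension $O(Q_*/\eta^2)$ suffices.
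\end{theorem}

As in \cite{FMMS}, projection yields principal component regression (PCR). Write $\kappa=\max\{1,\norm{\bv M}/\lambda\}$.

\begin{corollary}[Regression from the local density]\label{cor:pcr}
Let $\bv A$ have gap $\gamma$ and let $\bv b\in\R^n$. A vector $\bv x$ with $\norm{\bv x-(\bv A\bv P)^\dagger\bv b}_{\bv M}\le\epsilon\norm{\bv b}$ can be computed with the number of calls in Theorem~\ref{thm:main}, with $\ln(\kappa/\epsilon)$ in place of $L$. The required accuracy $\eta$ is polynomial in $\epsilon\gamma/\kappa$.
\end{corollary}

We also obtain the new rate for the gap-free problem of \cite{AL} (Theorem~\ref{thm:soft}). With an exact solver, Algorithm~\ref{alg} is within one call of the best deterministic algorithm on every input, up to an isometric embedding of that input (Theorem~\ref{thm:instance}).

\subsection{Related work}
Musco, Musco and Sidford \cite{MMS} also obtain $\tilde O(\gamma^{-1})$ calls, by analyzing the Lanczos method through uniform approximation. Block Krylov iteration finds all $K$ top components with $\tilde O(K/\sqrt\gamma)$ products \cite{MM}. Jin and Sidford \cite{JS} leave the black-box model and sample rows. They obtain time $\tilde O(\mathrm{nnz}(\bv A)+\sqrt{\mathrm{nnz}(\bv A)\,d\,\mathrm{sr}(\bv A)}\,\kappa/\gamma)$, where $\mathrm{sr}$ is the stable rank. Their running time and ours are incomparable in general; see Section~\ref{sec:variants}.

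Our algorithm belongs to a known family. Van den Eshof et al.\ \cite{EFL} interpolate the sign function at harmonic Ritz values, and they bound the error of a related method by a conjugate gradient residual for the squared matrix. Prescribing one interpolation node is the Radau--Lanczos method \cite{FLSS}. Closest to our analysis, Chen, Greenbaum, Musco and Musco \cite{CGMM} bound the Lanczos error for piecewise analytic functions by a contour integral times the error in a shifted linear system. Our version for the step function has the constant $1/2$ and needs no spectral information. Its proof is a polynomial case of the interpolation method of Holt and Vaaler \cite{HV}. Sharp near-optimality of Lanczos is known for Stieltjes functions \cite{CP}, a class that excludes the step.

Chebyshev factors for isolated eigenvalues appear in \cite{AxL}, residual polynomials for two intervals in \cite{dBR}, and backward error analysis of inexact Krylov methods in \cite{SS}. Our lower bound uses the idea of reducing adaptive queries to block Krylov spaces, which is due to Chewi et al.\ \cite{Chewi} and was extended to general matrix functions by Derezi\'nski, Epperly and Meyer \cite{DEM}. Their hard inputs have eigenvalues of high multiplicity, whereas we may place only $k$ eigenvalues in the window. To our knowledge, neither an upper nor a lower bound of the form $Q(k,\Delta)$ appears in this literature.

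\subsection{Paper layout}
\begin{description}
\item Section~\ref{sec:prelim}: Notation and the solver model.
\item Section~\ref{sec:project}: The algorithm and the proof of Theorem~\ref{thm:main}, given two polynomial lemmas.
\item Section~\ref{sec:pcr}: The extension to regression.
\item Section~\ref{sec:poly}: Proofs of the two lemmas.
\item Section~\ref{sec:lower}: The lower bound.
\item Appendices~\ref{app:soft} and \ref{app:instance}: Gap-free projection and optimality on each input.
\end{description}

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.} Unmarked norms are Euclidean or spectral, and $\norm{\bv x}_{\bv M}^2=\bv x^\T\bv M\bv x$. By scaling we assume $\norm{\bv y}=1$. Coordinates are indexed from $0$. The Chebyshev polynomial $T_n$ satisfies $T_n(\cos\vartheta)=\cos n\vartheta$, and $T_n(x)\ge\frac12(x+\sqrt{x^2-1})^n$ for $x\ge1$. A \emph{residual polynomial} is a real polynomial $r$ with $r(0)=1$.

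\paragraph{Ridge regression.} A solver has \emph{accuracy $\eta$} if every call satisfies
\begin{equation}\label{eq:solver}
\norm{\ridge(\bv v)-(\bv M+\lambda\bv I)^{-1}\bv v}\le\eta\norm{\bv v}/\lambda.
\end{equation}
This follows from the energy norm guarantee assumed in \cite{FMMS}. The errors may be adversarial, and randomized solvers are handled by a union bound over the calls. We treat all arithmetic outside the solver as exact.

\paragraph{The step function.} Let $s(x)=1$ for $x\ge0$ and $s(x)=0$ otherwise. Let $\bar s$ agree with $s$, except that $\bar s(0)=1/2$. Put
\[
\bv X=\tfrac12\bv I-\lambda(\bv M+\lambda\bv I)^{-1}.
\]
An eigenvalue $(1+t)\lambda$ of $\bv M$ becomes the eigenvalue $t/(4+2t)\in[-\frac12,\frac12)$ of $\bv X$, so $\bv P=s(\bv X)$. This map is increasing, and $|t/(4+2t)|\ge|t|/6$ for $|t|\le1$. One call to the solver applies $\bv X$ to a unit vector with error at most $\eta$.

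\paragraph{Perturbation.} If $\bv X,\tX$ are symmetric and $f$ is $C$-Lipschitz, then
\begin{equation}\label{eq:lip}
\norm{f(\tX)-f(\bv X)}_F\le C\norm{\tX-\bv X}_F.
\end{equation}
Indeed, for eigenpairs $(\tilde x,\tilde{\bv u})$ and $(x,\bv u)$ we have $\tilde{\bv u}^\T(f(\tX)-f(\bv X))\bv u=(f(\tilde x)-f(x))\tilde{\bv u}^\T\bv u$. Compare this with the same identity for $f(x)=x$ and sum the squares.

\section{From minimal residuals to principal component projection}\label{sec:project}

\subsection{The algorithm}
We use two facts about polynomials, both proved in Section~\ref{sec:poly}. The first turns a residual polynomial into an approximation of the step.

\begin{lemma}[Step from residual]\label{lem:step}
Let $r(x)=\prod_{j=1}^m(1-x/\theta_j)$, with the $\theta_j$ distinct, real and nonzero. Let $p$ be the polynomial of degree at most $m$ that interpolates $\bar s$ at $0,\theta_1,\dots,\theta_m$. Then
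\begin{equation}\label{eq:step}
|s(x)-p(x)|\le\tfrac12|r(x)|\qquad\text{for all }x\in\R.
\end{equation}
Moreover, for every residual polynomial $r$, some $p$ with $\deg p\le\deg r$ satisfies \eqref{eq:step}.
\end{lemma}

\begin{lemma}[Residual for a sparse window]\label{lem:window}
Let $0<g\le w\le1$, and let $\Lambda\subset[-1,-g]\cup[g,1]$ have at most $k$ points in $(0,w)$. There is a residual polynomial of degree $O(\sqrt{L(k+L)/(gw)})$ that is at most $\epsilon$ in absolute value on $\Lambda$.
\end{lemma}

Algorithm~\ref{alg} runs the Lanczos process with full orthogonalization and tracks the least residual attainable so far. Once that residual is small, it applies the interpolant of Lemma~\ref{lem:step}. We write $\bv V_m=[\bv v_0,\dots,\bv v_{m-1}]$, and $\bv J_m$ for the symmetric tridiagonal matrix with diagonal $\alpha_0,\dots,\alpha_{m-1}$ and off-diagonal $\beta_1,\dots,\beta_{m-1}$.

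\begin{algorithm}[ht]
\caption{Projection by minimal residuals}\label{alg}
{\bf input}: solver $\ridge$, threshold $\lambda$, unit vector $\bv y$, tolerance $\tau\in(0,1)$
\begin{algorithmic}[1]
\STATE $\bv v_0:=\bv y$,\quad $\beta_0:=0$,\quad $c_{-1}:=0$,\quad $c_0:=1$
\FOR{$m=1,2,\dots$}
\STATE $\bv z_{m-1}:=\frac12\bv v_{m-1}-\lambda\cdot\ridge(\bv v_{m-1})$
\STATE $\alpha_{m-1}:=\bv v_{m-1}^\T\bv z_{m-1}$,\quad $\bv u:=(\bv I-\bv V_m\bv V_m^\T)\bv z_{m-1}$,\quad $\beta_m:=\norm{\bv u}$
\STATE \textbf{if} $\beta_m=0$ \textbf{then return} $\bv V_m\,s(\bv J_m)\bv e_0$
\STATE $\bv v_m:=\bv u/\beta_m$,\quad $c_m:=-(\alpha_{m-1}c_{m-1}+\beta_{m-1}c_{m-2})/\beta_m$,\quad $\rho_m:=(\sum_{j=0}^mc_j^2)^{-1/2}$
\STATE \textbf{if} $\rho_m\le\tau$ \textbf{then} set $\alpha_m:=-\beta_mc_{m-1}/c_m$ and \textbf{return} $\bv V_{m+1}\,\bar s(\bv J_{m+1})\bv e_0$
\ENDFOR
\end{algorithmic}
\end{algorithm}

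\begin{lemma}[Exact products]\label{lem:exact}
Suppose that line 3 computes $\bv z_j=\bv X\bv v_j$ exactly, where $\bv X$ is any symmetric matrix. Then each $\rho_m$ is the minimum of $\norm{r(\bv X)\bv y}$ over residual polynomials of degree at most $m$, and the output satisfies $\norm{\bv x-s(\bv X)\bv y}\le\tau/2$.
\end{lemma}
\begin{proof}
After $m$ iterations we have the Lanczos relations
\begin{equation}\label{eq:lanczos}
\bv X\bv v_j=\beta_j\bv v_{j-1}+\alpha_j\bv v_j+\beta_{j+1}\bv v_{j+1}\qquad(0\le j<m).
\end{equation}
If $\beta_m=0$, the range of $\bv V_m$ is invariant and the output is exact. Otherwise define $\pi_0=1$ and $\beta_{j+1}\pi_{j+1}=(x-\alpha_j)\pi_j-\beta_j\pi_{j-1}$. Then $\bv v_j=\pi_j(\bv X)\bv y$ and $c_j=\pi_j(0)$. A polynomial $r=\sum_{j\le m}a_j\pi_j$ has $\norm{r(\bv X)\bv y}^2=\sum a_j^2$ and $r(0)=\sum a_jc_j$. By Cauchy--Schwarz the minimum is $\rho_m$, attained by $r_m=\rho_m^2\sum_{j\le m}c_j\pi_j$.

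Suppose that the algorithm returns in line 7. Then $\rho_m\le\tau<\rho_{m-1}$, where $\rho_0=1$, so $c_m\ne0$. The first $m$ rows of $\bv J_{m+1}$ force an eigenvector with eigenvalue $\theta$ to be a multiple of $(\pi_0(\theta),\dots,\pi_m(\theta))$. In particular the eigenvalues are simple. The choice of $\alpha_m$ makes $(c_0,\dots,c_m)$ a null vector. The other $m$ eigenvectors are orthogonal to it, so their eigenvalues are exactly the roots of $r_m$.

Let $p$ be the interpolant of Lemma~\ref{lem:step} for $r_m$. Then $\bar s(\bv J_{m+1})=p(\bv J_{m+1})$. Induction using \eqref{eq:lanczos} gives $\bv X^j\bv y=\bv V_{m+1}\bv J_{m+1}^j\bv e_0$ for $j\le m$, whatever the value of $\alpha_m$. Hence $\bv x=p(\bv X)\bv y$, and \eqref{eq:step} bounds the error by $\frac12\norm{r_m(\bv X)\bv y}=\rho_m/2$.
\end{proof}

\subsection{Stability under an approximate solver}
Errors in the solver amount to a small change of the matrix. The algorithm then adapts its polynomial to the changed matrix, so the growth of that polynomial between eigenvalues does no harm.

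\begin{lemma}[Backward error]\label{lem:backward}
With a solver of accuracy $\eta$, the first $m$ iterations produce the same $\bv v_j,\alpha_j,\beta_j$ as exact iterations with a symmetric matrix $\tX$ such that $\norm{\tX-\bv X}_F\le\sqrt{2m}\,\eta$.
\end{lemma}
\begin{proof}
Complete the computed vectors $\bv v_j$ to an orthonormal basis. In this basis, let $\tX$ have $(i,j)$ and $(j,i)$ entries equal to $\bv v_i^\T\bv z_j$ whenever $j<m$ and $i\ge j$. Let it agree with $\bv X$ elsewhere. The number $\bv v_i^\T\bv z_j$ is $\alpha_j$ for $i=j$, is $\beta_{j+1}$ for $i=j+1$, and is zero for larger $i$. So $\tX$ satisfies \eqref{eq:lanczos}. Finally, $\norm{\tX-\bv X}_F^2\le2\sum_{j<m}\norm{\bv z_j-\bv X\bv v_j}^2\le2m\eta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a minimizing $\Delta$ and put $g=\gamma/12$ and $w=\Delta/12$. Let $q=O(Q(k_\Delta,\Delta))$ be the degree bound of Lemma~\ref{lem:window}. Since $\Delta=\gamma$ is a candidate, $q=O(L/\gamma)$. Thus $\sqrt{2q}\,\eta\le\epsilon g$ if $c$ is small enough.

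Apply Lemma~\ref{lem:backward} to the first $q$ iterations, or to all of them if there are fewer. The matrix $\bv X$ has no eigenvalue in $(-2g,2g)$ and at most $k_\Delta$ in $(0,2w)$. By Weyl's inequality, the spectrum of $\tX$ lies in $[-1,-g]\cup[g,1]$ and has at most $k_\Delta$ points in $(0,w)$. Lemmas~\ref{lem:window} and \ref{lem:exact}, applied to $\tX$, show that the algorithm stops within $q$ iterations and that $\norm{\bv x-s(\tX)\bv y}\le\epsilon/2$. On both spectra $s$ agrees with a $1/(2g)$-Lipschitz function, so \eqref{eq:lip} gives $\norm{s(\tX)-\bv P}\le\epsilon/2$.
\end{proof}

Besides its $m$ solver calls, the algorithm stores $O(dm)$ numbers, performs $O(dm^2)$ operations, and diagonalizes one tridiagonal matrix of order at most $m+1$. The short recurrences of \cite{FMMS,AL} do not have this overhead.

\subsection{Working without the solver or the gap}\label{sec:variants}
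If the total number $K$ of top components is small, plain products can replace the solver. Run Algorithm~\ref{alg} with $\bv M/\lambda-\bv I$ in place of $\bv X$. Apply Lemma~\ref{lem:edge} below with $g=\gamma$, $\ell=\lceil L\rceil$, $\delta=\gamma(K+L)/L$, and $S$ the set of eigenvalues above $\delta$. Together with Lemma~\ref{lem:exact}, this shows that
\[
O\big(K+\sqrt{L(K+L)/\gamma}\big)
\]
products with $\bv M$ suffice, whatever the value of $\kappa$. For a dense $d\times d$ input with $1\le K\le1/\gamma$, the time is $\tilde O(d^2\sqrt{K/\gamma})$. When the stable rank is $\Theta(d)$, the bounds of \cite{AL,JS} are at least $d^2/\gamma$. For very tall matrices the method of \cite{JS} is faster.

The gap assumption can also be removed. The following guarantee implies $(\gamma,2\epsilon)$-approximate projection in the sense of \cite{AL}.

\begin{theorem}[Gap-free projection]\label{thm:soft}
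Let $\bv A$ be arbitrary, and suppose that we are given $0<\gamma\le\Delta\le1$ and $k\ge k_\Delta$. With $O(\min\{L/\gamma,Q(k,\Delta)\})$ calls of accuracy polynomial in $\epsilon\gamma$, one can compute $\bv x$ with $\norm{\bv x-F(\bv M)\bv y}\le\epsilon\norm{\bv y}$. Here $F:[0,\infty)\to[0,1]$ depends only on the parameters, $F(t)\le\epsilon$ for $t\le(1-\gamma)\lambda$, and $F(t)\ge1-\epsilon$ for $t\ge(1+\gamma)\lambda$.
\end{theorem}

With an exact solver and $\tau=2\epsilon$, Lemma~\ref{lem:exact} shows that Algorithm~\ref{alg} approximates $\bv P\bv y$ itself to error $\epsilon$ on every input, with or without a gap. Its stopping time is then nearly the best possible.

\begin{theorem}[Within one call on each input]\label{thm:instance}
Suppose that Algorithm~\ref{alg}, with an exact solver and $\tau=2\epsilon$, makes $m_*$ calls on $(\bv A,\bv y)$. Consider any deterministic algorithm that accesses the matrix only through exact ridge regression with parameter $\lambda$ and has error at most $\epsilon\norm{\bv y}$ on all inputs. It makes at least $m_*-1$ calls on $(\bv A\bv U^\T,\bv U\bv y)$ for some $\bv U\in\R^{3d\times d}$ with orthonormal columns.
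\end{theorem}

These two theorems are proved in the appendices.

\section{From projection to regression}\label{sec:pcr}
We use the series reduction of \cite{FMMS} and include its short analysis.

\begin{proof}[Proof of Corollary~\ref{cor:pcr}]
Let $\bv R=\lambda(\bv M+\lambda\bv I)^{-1}$ and $\bv a=\bv A^\T\bv b$. Since $\norm{\bv R\bv P}\le1/2$,
\[
(\bv A\bv P)^\dagger\bv b=\lambda^{-1}\sum_{j\ge1}\bv R^j\bv P\bv a.
\]
Use Theorem~\ref{thm:main} to find $\bv u_0$ with $\norm{\bv u_0-\bv P\bv a}\le\epsilon'\norm{\bv a}$. Set $\bv u_j=\lambda\cdot\ridge(\bv u_{j-1})$ and return $\bv x=\lambda^{-1}\sum_{j=1}^\ell\bv u_j$. If $\ell\eta\le1/2$, then $\norm{\bv u_j}\le(1+\eta)^j\norm{\bv u_0}\le4\norm{\bv a}$. Hence $\norm{\bv u_j-\bv R^j\bv P\bv a}\le(\epsilon'+4j\eta)\norm{\bv a}$, and
\[
\norm{\bv x-(\bv A\bv P)^\dagger\bv b}_{\bv M}\le\kappa\,(2^{-\ell}+\ell\epsilon'+4\ell^2\eta)\norm{\bv b}.
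\]
Take $\ell=\lceil\log_2(3\kappa/\epsilon)\rceil$ and $\epsilon'=\epsilon/(3\kappa\ell)$. Take $\eta\le\epsilon'/(4\ell)$ and small enough for Theorem~\ref{thm:main}. The $\ell$ extra calls are absorbed in the bound for the projection.
\end{proof}

\section{Approximating the step function on a spectrum}\label{sec:poly}
We prove Lemma~\ref{lem:step} in Section~\ref{sec:interp}. Section~\ref{sec:edge} builds residual polynomials for a cutoff near the end of an interval. Section~\ref{sec:fold} reduces Lemma~\ref{lem:window} to that case.

\subsection{Interpolation at the roots of a residual}\label{sec:interp}
Following \cite{HV}, we view $1/r$ as the Laplace transform of a probability density.

\begin{proof}[Proof of Lemma~\ref{lem:step}]
The case $m=0$ is trivial. Otherwise expand $1/r(x)=\sum_jb_j/(1-x/\theta_j)$ in partial fractions. Let $F_+$ collect the terms with $\theta_j>0$ and $F_-$ those with $\theta_j<0$.

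Let $Z=\sum_jE_j/\theta_j$, where the $E_j$ are independent standard exponential variables. The density $f_j$ of $E_j/\theta_j$ is supported on the half-line with the sign of $\theta_j$. It satisfies $\int e^{xu}f_j(u)\,du=1/(1-x/\theta_j)$ when $\operatorname{Re}(x/\theta_j)<1$. So $Z$ has characteristic function $1/r(it)$, and therefore density $\sum_jb_jf_j$. With $a=\Pr[Z>0]$, we get
\[
F_+(x)=\mathbb E[e^{xZ};Z>0]\in[0,a]\quad(x\le0),\qquad
F_-(x)=\mathbb E[e^{xZ};Z<0]\in[0,1-a]\quad(x\ge0).
\]
The polynomial $p=r\,(F_++\frac12-a)$ has degree at most $m$, and $p(0)=\frac12$. Since $r(F_++F_-)=1$, we also have $1-p=r\,(F_-+a-\frac12)$. For $x<0$ the bracket in the first formula lies in $[\frac12-a,\frac12]$. For $x\ge0$ the bracket in the second lies in $[a-\frac12,\frac12]$. This proves \eqref{eq:step}. In particular $p(\theta_j)=s(\theta_j)$, so $p$ is the stated interpolant.

For a general $r$, replace each factor $1-x/\theta$ by $1-x\operatorname{Re}(1/\theta)$. This does not increase $|r|$ on $\R$, so we may assume that the roots are real. Approximate $r$ by residual polynomials of the same degree with simple real roots. By \eqref{eq:step} their interpolants are uniformly bounded on $[-1,1]$. A subsequence therefore converges, and its limit satisfies \eqref{eq:step}.
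\end{proof}

\subsection{Residual polynomials near an edge}\label{sec:edge}

\begin{lemma}\label{lem:edge}
Let $0<g\le\min\{1,\delta\}$, let $\ell\ge1$ be an integer, and let $S\subset(\delta,\infty)$ be finite. There is a residual polynomial $r$ with
\[
\deg r\le13\,\ell\sqrt\delta/g+|S|\,(2+2/\sqrt\delta)
\]
such that $r=0$ on $S$, $|r|\le e^{-\ell}$ on $[-1,-g]\cup[g,\delta]$, and $|r|\le3^\ell$ on $[-1,\delta]$.
\end{lemma}
\begin{proof}
Parametrize $[-1,\delta]$ by $x=\delta-(1+\delta)\sin^2(\vartheta/2)$ with $\vartheta\in[0,\pi]$. Let $\vartheta_0$ correspond to $x=0$, so that $\sin\vartheta_0=2\sqrt\delta/(1+\delta)$. Put $R=\sqrt\delta/g\ge1$ and $n=\lceil12R\rceil$. With the Dirichlet kernel $D_n(u)=\sin((n+\frac12)u)/\sin(u/2)$, define
\[
\phi(x)=1+2\sum_{j=1}^n\cos j\vartheta_0\cos j\vartheta=\tfrac12\big(D_n(\vartheta-\vartheta_0)+D_n(\vartheta+\vartheta_0)\big).
\]
This is a polynomial in $x$ of degree at most $n\le13R$. Since $1+\delta\le2\delta/g$, we have $\phi(0)\ge n-1/(2\sin\vartheta_0)\ge n-R/2$.

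Let $a=|\sin\frac{\vartheta-\vartheta_0}2|$ and $b=\sin\frac{\vartheta+\vartheta_0}2$. Then $a\le b\le a+\sin\vartheta_0$. It follows that $|\phi(x)|\le1/a$ and
\[
|x|=(1+\delta)ab\le(1+\delta)a^2+2\sqrt\delta\,a.
\]
If $a<1/(4R)$, the right side is less than $g/8+g/2$. So $|x|\ge g$ implies $|\phi(x)/\phi(0)|\le4/11.5<1/e$. On the whole interval, $|\phi/\phi(0)|\le(2n+1)/(n-R/2)\le3$.

Now fix $t\in S$ and put $j=\max\{2,\lceil2/\sqrt t\,\rceil\}$. Let $\xi_0=\cos\frac\pi{2j}$ and $\xi_1=\cos\frac\pi j\ge0$. Note that $\xi_0-\xi_1=2\sin\frac{3\pi}{4j}\sin\frac\pi{4j}\le4/j^2\le t$. The polynomial
\[
\psi_t(x)=-T_j\big(\xi_1+(\xi_0-\xi_1)x/t\big)
\]
has $\psi_t(0)=1$ and $\psi_t(t)=0$. For $x\in[-1,t]$ the argument of $T_j$ lies in $[-1,1]$, so $|\psi_t(x)|\le1$. Take $r=(\phi/\phi(0))^\ell\prod_{t\in S}\psi_t$.
\end{proof}

\subsection{Folding a window into an edge}\label{sec:fold}
Define
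\begin{equation}\label{eq:fold}
u(x)=x(w-x)/2,\qquad g'=gw/4.
\end{equation}
On $[-1,1]$ we have $u\ge-1$, and $u>0$ only on $(0,w)$. Thus $u$ sends the spectrum beyond the window to the same side as the spectrum below the cutoff. Moreover, $u(x)\le-g'$ for $x\le-g$, and $u(x)\ge g'$ for $g\le x\le w/2$.

\begin{proof}[Proof of Lemma~\ref{lem:window}]
Let $B=\sqrt{L(k+L)/(gw)}$ and $\ell=\lceil L\rceil$. If $k>Lw/g$, then $B\ge L/g$, and Lemma~\ref{lem:edge} with $\delta=1$ and $S=\emptyset$ suffices. Otherwise $k\le\sqrt{kLw/g}\le B$. In this case apply Lemma~\ref{lem:edge} with gap $g'$ and
\[
\delta=g'(k+L)/L,\qquad S=u(\Lambda)\cap(\delta,\infty).
\]
Since $|S|\le k$, the resulting polynomial $r_1$ has degree $O(L\sqrt\delta/g'+k+k/\sqrt\delta)=O(B)$. For $x\in\Lambda$ we have $|r_1(u(x))|\le3^\ell$, and $|r_1(u(x))|\le\epsilon$ if also $x\le w/2$.

A second factor handles the points $x>w/2$. Let
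\[
r_2(x)=T_n(1+w^2/2-2x^2)\big/T_n(1+w^2/2).
\]
Then $r_2(0)=1$ and $|r_2|\le1$ on $[-1,1]$. For $w/2\le x\le1$ we have $|r_2(x)|\le2(1+w)^{-n}$, which is at most $\epsilon3^{-\ell}$ for some $n=O(L/w)=O(B)$. The product $r_1(u(x))\,r_2(x)$ has the required properties.
\end{proof}

\section{A matching lower bound}\label{sec:lower}
Take $\lambda=1$ and write $s_1(t)=s(t-1)$. We first construct a spectrum on which rational functions of low degree fail. We then show that an adaptive algorithm can do no better than such a function.

\subsection{A hard spectrum}
The construction deletes a few points from a Chebyshev grid. The following estimate, in the spirit of \cite{CR}, limits what a polynomial gains from the deletion.

\begin{lemma}\label{lem:grid}
Let $h\ge1$ and $N\ge2h$ be integers. Suppose that a real polynomial $G$ of degree at most $N/35$ has $|G|\le1$ at all but $h$ of the points $\cos(j\pi/N)$, $0\le j\le N$. Then $|G|\le2e^{4h}$ on $[-1,1]$.
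\end{lemma}
\begin{proof}
Let $|G(\cos\vartheta)|$ attain its maximum $H$ at $\vartheta_*\in[0,\pi]$. There are $h$ angles $j\pi/N$ within $2h\pi/N$ of $\vartheta_*$ at which the assumed bound holds. Interpolate $G(\cos\vartheta)$ at these angles by a polynomial in $\vartheta$ of degree less than $h$. By Lagrange's formula, its absolute value at $\vartheta_*$ is at most
\[
\sum_{i=0}^{h-1}\frac{(2h)^{h-1}}{i!\,(h-1-i)!}=\frac{(4h)^{h-1}}{(h-1)!}\le e^{4h}.
\]
Bernstein's inequality bounds the $h$th derivative of $G(\cos\vartheta)$ by $(N/35)^hH$. The interpolation error at $\vartheta_*$ is therefore at most $H(2h\pi/35)^h/h!\le H(2e\pi/35)^h\le H/2$. Hence $H\le e^{4h}+H/2$.
\end{proof}

Let $\mathcal F_q$ be the set of functions $p(t)/\prod_i(t+\mu_i)$, where $\deg p\le q$, the product has at most $q$ factors, and each $\mu_i>0$.

\begin{lemma}\label{lem:hard}
Under the hypotheses of Theorem~\ref{thm:lower}, let $q=\lfloor cQ_*\rfloor$. There are a set $\Lambda\subset[\frac12,4]$ of $O(Q_*)$ nodes and a probability measure $\nu$ on $\Lambda$ with the following properties. No node lies in $(1-\gamma,1+\gamma)$, at most $k$ lie in $[1,1+\Delta)$, and more than $q$ lie below $1$. Every $f\in\mathcal F_q$ has $\norm{f-s_1}_{L^2(\nu)}>2\epsilon$.
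\end{lemma}
\begin{proof}
\emph{The nodes.} We may assume $\Delta\ge1024\gamma$, since raising $\Delta$ to this value strengthens the window condition and changes $Q_*$ by a constant factor. Put
\[
h=\lfloor L/10\rfloor,\qquad a=\min\Big\{k,\Big\lfloor\frac{h\Delta}{1024\gamma}\Big\rfloor\Big\},\qquad N=\bigg\lfloor\sqrt{\frac{h(a+h)}{32\gamma\Delta}}\bigg\rfloor.
\]
Then $a,h\ge1$ and $a+h\le h\Delta/(512\gamma)$, which gives $N\ge2(a+h)/\Delta$. Also $N=\Theta(Q_*)$ and $N=\Omega(L/\sqrt\gamma)$. Let
\[
z_j=\sqrt{\Delta^2+\tfrac14\sin^2\tfrac{j\pi}{2N}},\qquad t_*=1+\tfrac12(z_{a-1}+z_{a+h}).
\]
The nodes are $t_*\pm z_j$ for $j\in\{0,\dots,N\}\setminus\{a,\dots,a+h-1\}$. They lie in $[\frac12,4]$, and those with the plus sign are at least $1+2\Delta$. Of those with the minus sign, $a$ lie above $1$ and more than $N/2$ lie below. Since $z_{a+h}\le2\Delta$, the distance from $1$ to the nearest node is
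\[
\frac{z_{a+h}-z_{a-1}}2=\frac{\sin\frac{(2a+h-1)\pi}{2N}\,\sin\frac{(h+1)\pi}{2N}}{8(z_{a+h}+z_{a-1})}\ge\frac{h(a+h)}{32\Delta N^2}\ge\gamma.
\]

\emph{Polynomials.} Suppose that $\deg p\le N/70$ and $|p-s_1|\le\zeta\le\frac12$ on $\Lambda$. Then $p=\frac12$ somewhere in $[t_*-z_N,t_*-z_0]$. The polynomial $r=4p(1-p)$ equals $1$ there, and $|r|\le6\zeta$ on $\Lambda$. The function $r(t_*+z)^2+r(t_*-z)^2$ is even in $z$. Under the substitution $z^2=\Delta^2+(1-\xi)/8$ it becomes a polynomial $G(\xi)$ of degree at most $N/35$. We have $|G|\le72\zeta^2$ at all but $h$ grid points, and $G\ge1$ somewhere in $[-1,1]$. Lemma~\ref{lem:grid} gives
\[
\zeta\ge e^{-2h}/12\ge e^{-5h}\ge\sqrt\epsilon.
\]
By duality, some signed measure $\sigma$ on $\Lambda$ of total variation $1$ annihilates all polynomials of degree at most $N/70$ and has $\int s_1\,d\sigma\ge\sqrt\epsilon$. Take $\nu=|\sigma|$. Each such polynomial then satisfies
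\begin{equation}\label{eq:hard}
\norm{p-s_1}_{L^2(\nu)}\ge\int(s_1-p)\,d\sigma\ge\sqrt\epsilon.
\end{equation}

\emph{Rational functions.} Suppose that $f\in\mathcal F_q$ has $\norm{f-s_1}_{L^2(\nu)}\le2\epsilon$. In the variable $x=(4t-9)/9$, the nodes satisfy $|x|\le7/9$. We can write $f=p/Z$, where $Z$ is a product of at most $q$ factors $1+x/a_i$ with $a_i>1$. On the complex circle $|x|=8/9$ we have $|1/Z|\le9^q$. By Cauchy's estimate, the degree $n$ Taylor polynomial $Y$ of $1/Z$ satisfies $|1-ZY|\le7\cdot18^q(7/8)^n$ at the nodes. This is at most $\epsilon$ for some $n=O(q+L)$. Then $pY=fZY$ is a polynomial of degree $O(q+L)$ within $4\epsilon$ of $s_1$ in $L^2(\nu)$. If $c$ is small enough, this degree is at most $N/70$ and $4\epsilon<\sqrt\epsilon$, contradicting \eqref{eq:hard}.
\end{proof}

\subsection{From rational functions to adaptive algorithms}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
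Take $\Lambda,\nu,q$ from Lemma~\ref{lem:hard}. Let $\bv M_0$ be diagonal, with each node above $1$ as a simple eigenvalue and each node below $1$ as an eigenvalue of multiplicity $D$. Choose a unit eigenvector $\bv e_t$ for each node and put $\bv y_0=\sum_t\sqrt{\nu(t)}\,\bv e_t$. The input is $\bv A=\bv M_0^{1/2}\bv U^\T$ and $\bv y=\bv U\bv y_0$, where $\bv U$ is a Haar orthogonal matrix. By fixing its random bits, we may assume that the algorithm is deterministic.

We reveal $\bv U$ on a growing subspace $\mathcal S$, initially the span of $\bv y_0$. Given what has been revealed, $\bv U$ is uniform among the orthogonal matrices with the known values on $\mathcal S$. Suppose that query $i$ is $\bv v$ and has a nonzero component $\bv v^\perp$ orthogonal to $\bv U\mathcal S$. The direction of $\bv U^\T\bv v^\perp$ is uniform in $\mathcal S^\perp$. We generate it by projecting a fresh standard Gaussian vector $\bv g_i$ onto $\mathcal S^\perp$, and add it to $\mathcal S$. Now $\bv U^\T\bv v\in\mathcal S$ is known. The answer is $\bv U\bv z$, where $\bv z$ is the known vector $\bv M_0\bv U^\T\bv v$ or $(\bv M_0+\mu\bv I)^{-1}\bv U^\T\bv v$. We reveal the answer and add $\bv z$ to $\mathcal S$.

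Treat the output $\bv x$ as one more query, left unanswered. Each answer adds at most one factor to a common denominator and raises the degrees of the numerators by at most one. By induction,
\[
\bv U^\T\bv x=f_0(\bv M_0)\bv y_0+\sum_{i=1}^{q+1}f_i(\bv M_0)\bv g_i,\qquad f_i\in\mathcal F_q,
\]
where the $\bv g_i$ are independent standard Gaussians. The $f_i$ may depend on them, so the estimates below are uniform over $\mathcal F_q$.

For large $D$, the following two events hold together with probability at least $0.9$. For each node $t<1$, the Gram matrix of $\bv e_t$ and the projections of the $\bv g_i/\sqrt D$ onto the $t$-eigenspace is at least $\bv I/2$. For each node $t>1$ and each $i$, $|\bv e_t^\T\bv g_i|\le D^{1/4}$. On these events, error at most $\epsilon$ would imply
\begin{equation}\label{eq:err}
\epsilon^2\ge\frac12\sum_{t<1}\Big(\nu(t)f_0(t)^2+D\sum_{i\ge1}f_i(t)^2\Big)+\sum_{t>1}\Big(\sqrt{\nu(t)}\,(f_0(t)-1)+\sum_{i\ge1}f_i(t)\,\bv e_t^\T\bv g_i\Big)^2.
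\end{equation}
For $i\ge1$ this gives $|f_i|\le\epsilon\sqrt{2/D}$ at more than $q$ nodes. The denominator of $f_i$ varies by a factor of at most $8^q$ on $[\frac12,4]$. Lagrange interpolation of the numerator therefore gives $|f_i|\le C/\sqrt D$ at every node, where $C$ depends only on $\Lambda$ and $q$. So the Gaussian terms in the last sum of \eqref{eq:err} tend to zero uniformly as $D\to\infty$. We conclude that $\norm{f_0-s_1}_{L^2(\nu)}\le\sqrt2\,\epsilon+o(1)$, which contradicts Lemma~\ref{lem:hard} for large $D$.

For approximate queries, give every node multiplicity one and add a null space of dimension $D=\lceil CQ_*/\eta^2\rceil$. Let $\bv G=[\bv g_1,\dots,\bv g_{q+1}]$. Let $\bv G_0$ be its block of rows in the null space and $\bv G_1$ the remaining block. For a large universal $C$, the standard bounds on extreme singular values of Gaussian matrices give, with probability at least $0.9$,
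\[
\norm{\bv G_1\bv c}\le\eta\norm{\bv G_0\bv c}\qquad\text{for all }\bv c.
\]
Reveal $\bv U$ as before, but answer a query with $\bv U^\T\bv v=f(\bv M_0)\bv y_0+\bv G\bv c$ as though $\bv G\bv c$ lay in the null space. All vectors of $\mathcal S$ then keep this form. On the event above, the error in applying $\bv B$ is at most $\norm{\bv B}\norm{\bv G_1\bv c}\le\eta\norm{\bv B}\norm{\bv v}$, so these answers are permitted. (If one is not permitted, the adversary answers exactly from then on.) An output of this form with error at most $\epsilon$ has $\norm{\bv G_0\bv c}\le\epsilon$. Hence $\norm{f-s_1}_{L^2(\nu)}\le(1+\eta)\epsilon\le2\epsilon$, again a contradiction.
\end{proof}

\appendix

\section{Gap-free projection}\label{app:soft}
We need one soft step that has a good polynomial approximation on every spectrum with a sparse window.

\begin{lemma}\label{lem:soft}
Let $0<g\le w\le1$ and $k\le Lw/g$. There are an integer $m=\Theta(\sqrt{L(k+L)/(gw)})$ and an $O(m^2)$-Lipschitz function $f:[-1,1]\to[0,1]$ with two properties. First, $|f(x)-s(x)|\le\epsilon$ for $|x|\ge g$. Second, if $\Lambda\subset[-1,1]$ has at most $2k+1$ points in $(4g,w)$, then some polynomial of degree less than $m$ is within $\epsilon$ of $f$ on $\Lambda$.
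\end{lemma}
\begin{proof}
\emph{Bounded steps.} Let $0<a\le\min\{1,\delta\}$ and $0<\xi<\frac12$. Lemma~\ref{lem:edge} with $\ell=1$ and $S=\emptyset$, followed by Lemma~\ref{lem:step}, gives $p$ of degree $O(\sqrt\delta/a)$. On $[-1,\delta]$ it satisfies $|p-s|\le\frac32$, and $|p-s|\le\frac14$ where $|x|\ge a$. So $p_1=\frac12+\frac14(p-\frac12)$ maps this interval into $[0,1]$. Where $|x|\ge a$, it is at least $\frac1{16}$ from $\frac12$, on the correct side. Let $\sigma_{a,\delta,\xi}(x)$ be the probability that a majority of $O(\log(1/\xi))$ independent coins, each with head probability $p_1(x)$, show heads. This is a polynomial of degree $O(\sqrt\delta\log(1/\xi)/a)$ that maps $[-1,\delta]$ into $[0,1]$. By Hoeffding's inequality it is within $\xi$ of $s$ at the points of this interval with $|x|\ge a$.

\emph{The function $f$.} Take $u$ and $g'$ from \eqref{eq:fold}. Put $\ell=\lceil L\rceil$, $\xi=\epsilon3^{-\ell}$ and $\delta=8g'(k+L)/L$. Let $p_0=\sigma_{g',\delta,\xi}$ and $f_0(u)=p_0(\min\{u,\delta\})$. Let $p_2(x)=\sigma_{w/8,1,\epsilon/2}(x/2-w/8)$. On $[-1,1]$, this is at most $\epsilon/2$ for $x\le0$ and at least $1-\epsilon/2$ for $x\ge w/2$. Define
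\[
f(x)=1-\big(1-f_0(u(x))\big)\big(1-p_2(x)\big).
\]
The first property follows by considering $x\le-g$, $g\le x\le w/2$ and $x\ge w/2$ in turn. Both $p_0$ and $p_2$ have degree $O(B)$, where $B=\sqrt{L(k+L)/(gw)}$. Markov's inequality for polynomials gives the Lipschitz bound.

\emph{The polynomial.} Since $\delta\ge2gw$, the inequality $u(x)>\delta$ forces $x\in(4g,w)$. So $S=u(\Lambda)\cap(\delta,\infty)$ has at most $2k+1$ points. The variable $(2u-\delta)/(2+\delta)$ maps $[-1,\delta]$ onto $[-1,\delta']$, where $\delta'=\delta/(2+\delta)$. Apply Lemma~\ref{lem:edge} in this variable, with gap $\delta'/2$ and the image of $S$, and then apply Lemma~\ref{lem:step}. We get a polynomial $\chi(u)$ of degree $O((k+L)(1+\delta^{-1/2}))=O(B)$ with
\[
|\chi|\le\epsilon\ \text{ on }[-1,\delta/4],\qquad|\chi|\le3^\ell\ \text{ on }[-1,\delta],\qquad\chi=1\ \text{ on }S.
\]
We have $g'\le\delta/4$, and $0\le1-p_0\le\xi$ on $[g',\delta]$. Therefore $p_0+(1-p_0)\chi$ is within $\epsilon$ of $f_0$ on $[-1,\delta]\cup S$. Substituting it for $f_0$ in the definition of $f$ proves the second property.
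\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:soft}]
If $k>L\Delta/\gamma$, replace $(k,\Delta)$ by $(0,\gamma)$. Take $f$ and $m$ from Lemma~\ref{lem:soft} with $g=\gamma/12$ and $w=\Delta/12$. Run $m$ iterations of Algorithm~\ref{alg} without line 7 and return $\bv x=\bv V_mf(\bv J_m)\bv e_0$. Use accuracy $\eta=c\,\epsilon/m^{5/2}$ for a small constant $c$. Then the matrix $\tX$ of Lemma~\ref{lem:backward} satisfies $\norm{\tX-\bv X}\le g$, and \eqref{eq:lip} gives $\norm{f(\tX)-f(\bv X)}\le\epsilon$. If some $\beta_j$ vanishes, we stop there and return $\bv V_jf(\bv J_j)\bv e_0=f(\tX)\bv y$, which suffices.

Eigenvalues of $\bv M$ below $(1+\gamma)\lambda$ become eigenvalues of $\bv X$ below $3g$. Those that are at least $(1+\Delta)\lambda$ become at least $2w$. So $\tX$ has at most $k$ eigenvalues in $(4g,w)$. The eigenvalues of $\bv J_m$ are the zeros of an orthogonal polynomial, and between any two of them lies an eigenvalue of $\tX$ \cite{Sze}. So $\bv J_m$ has at most $k+1$ eigenvalues in $(4g,w)$. (This use of interlacing follows \cite{CGMM}.)

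Apply Lemma~\ref{lem:soft} to the union of the two spectra to obtain $p$. Since $\deg p<m$, we have $\bv V_mp(\bv J_m)\bv e_0=p(\tX)\bv y$. Hence $\norm{\bv x-f(\tX)\bv y}\le2\epsilon$ and $\norm{\bv x-f(\bv X)\bv y}\le3\epsilon$. Take $F(t)=f(\frac12-\frac\lambda{t+\lambda})$ and replace $\epsilon$ by $\epsilon/3$.
\end{proof}

\section{Optimality on each input}\label{app:instance}

\begin{proof}[Proof of Theorem~\ref{thm:instance}]
We may assume $m=m_*-2\ge0$, and we have $m_*\le d$. Let $\nu_0$ be the spectral measure of $(\bv X,\bv y)$, defined by $\int p\,d\nu_0=\bv y^\T p(\bv X)\bv y$. The algorithm did not stop at iteration $m+1$. So the orthonormal polynomials $\pi_0,\dots,\pi_{m+1}$ exist, and the continuous function $\rho(\xi)=(\sum_{j\le m+1}\pi_j(\xi)^2)^{-1/2}$ has $\rho(0)>2\epsilon$. By Cauchy--Schwarz, $\int p^2d\nu_0\ge\rho(\xi)^2p(\xi)^2$ whenever $\deg p\le m+1$.

\emph{A hard measure with the same moments.} Fix $W$ with $4\epsilon^2<W<\rho(0)^2$. Choose $b<1$ so that $b\rho(0)^2>W$ and $I=[-\frac12,\frac b2]$ contains the support of $\nu_0$. The polynomial $\omega(x)=(1+2x)(b-2x)$ maps $I$ into $[0,1]$. By Luk\'acs's theorem \cite{Sze}, every polynomial $G$ of degree at most $2m$ that is nonnegative on $I$ equals $u^2+\omega v^2$, with $\deg u\le m$ and $\deg v\le m-1$. For all sufficiently small $|\xi|$, uniformly in $G$,
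\[
\int G\,d\nu_0\ge\int\big(u^2+(\omega v)^2\big)d\nu_0\ge\omega(\xi)\rho(\xi)^2G(\xi)\ge WG(\xi).
\]
Fix such a $\xi>0$. The functional $G\mapsto\int G\,d\nu_0-\frac W2(G(\xi)+G(-\xi))$ is nonnegative on these polynomials. By conic duality and Carath\'eodory's theorem, it is integration against a nonnegative measure on $I$ with at most $2m+1$ atoms. Adding back the two atoms gives a probability measure $\nu$ on $I$. It has the same moments as $\nu_0$ through degree $2m$, and mass at least $W/2$ at each of $\pm\xi$.

Let $p$ be the best approximation to $s$ in $L^2(\nu)$ of degree at most $m$. Then $\norm p_{L^2(\nu_0)}=\norm p_{L^2(\nu)}\le1$. So $|p(\xi)-p(-\xi)|\le C\xi$, where $C$ depends only on $\nu_0$ and $m$. For small $\xi$,
\begin{equation}\label{eq:inst}
\norm{s-p}_{L^2(\nu)}^2\ge\tfrac W2\big((1-p(\xi))^2+p(-\xi)^2\big)\ge\tfrac W4(1-C\xi)^2>\epsilon^2.
\end{equation}
Let $\bv X'$ be the Jacobi matrix of $\nu$. Its order is at most $2m+3$. Its spectrum lies in $I$, so it arises from a data matrix just as $\bv X$ does. Write $\bv X$ in an orthonormal basis that starts with its Lanczos vectors. By equality of moments, $\bv X$ and $\bv X'$ have the same first $m$ columns, up to trailing zeros.

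\emph{The adversary.} We use a resisting oracle, as in \cite{Nem}. For $\bv Y\in\{\bv X,\bv X'\}$ and $\bv U$ with orthonormal columns $\bv u_0,\bv u_1,\ldots\in\R^{3d}$, a ridge regression on the embedded input is equivalent to a product with $\bv U(\bv Y+\frac12\bv I)\bv U^\T-\frac12\bv I$. Give the algorithm the vector $\bv u_0$. At query $i\le m$, choose $\bv u_i$ orthogonal to the earlier columns and to all queries so far. If later columns are also orthogonal to these queries, the answer depends only on $\bv u_0,\dots,\bv u_i$ and the first $i$ columns of $\bv Y$. It is thus the same for both choices of $\bv Y$.

Suppose that the algorithm stops within $m$ queries. Complete $\bv U$ for $\bv Y=\bv X'$, choosing all remaining columns orthogonal to the queries and to the output. There is room for this because $(2m+3)+(m+1)\le3d$. The error is at least the norm of the coordinates of $s(\bv X')\bv e_0$ beyond index $m$. That norm is $\norm{s-p}_{L^2(\nu)}$, which exceeds $\epsilon$ by \eqref{eq:inst}. So the algorithm must make query $m+1=m_*-1$. Completing $\bv U$ for $\bv Y=\bv X$ instead gives the required embedding of $(\bv A,\bv y)$.
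\end{proof}

\end{document}
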